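# Strong Solvability of Stochastic Interpolants in Hilbert Spaces and Its Failure at High Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The generative SDE of a stochastic interpolant has a free diffusion coefficient $\varepsilon$, while the variance of the interpolant grows like $2\kappa t$ near the source. Unless $\varepsilon=\kappa$, the drift is critically singular at $t=0$ and the existing Hilbert-space theory of strong solutions does not apply. We prove that for $0<\varepsilon<2\kappa$, and for every coupling with six moments in the Cameron–Martin norm, exactly one solution has the marginals of the interpolant, and it is strong. For every $\varepsilon>3\kappa$ we construct a compactly supported source for which no such solution is strong. The range $2\kappa\le\varepsilon\le3\kappa$ remains open.

## 1 Introduction

### 1.1 Motivation and Overview

A stochastic interpolant joins source data $\xi_0$ to target data $\xi_1$ through $x_t=\alpha(t)\xi_0+\beta(t)\xi_1+\gamma(t)z$. Samples are generated by an SDE whose marginals should be those of $x_t$ (Albergo et al., 2023).

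Yu (2025) carries this construction to Hilbert spaces. The main result there (Theorem 3) gives the correct marginals at almost every time, provided the SDE is unique in law and its Kolmogorov operator has dense range. The second hypothesis is left unverified. The first is addressed through strong solutions (Theorems 8 and 9), but only when the source point is held fixed and the target has independent coordinates. The drift must also have a time-integrable Lipschitz constant, which is computed for bounded or strongly log-concave targets. The later version of that work (Yu et al., 2026, Theorems 2, 5 and 6) keeps these restrictions.

If $\gamma^2(t)\sim2\kappa t$, integrability of that Lipschitz constant forces $\varepsilon=\kappa$, although $\varepsilon$ is meant to be a tuning parameter. We ask for which $\varepsilon$ the sampler is a function of its initial point and its noise, whatever the coupling.

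### 1.2 Contributions

1. For $0<\varepsilon<2\kappa$, we prove strong existence with the correct marginals on all of $[0,1]$, and pathwise uniqueness among such solutions (Theorem 4). The only assumption on the coupling is a moment bound.
2. For every $\varepsilon>3\kappa$, we show that this fails, even for compactly supported data (Theorem 6). Increasing the noise can therefore destroy strong solvability.
3. For every $\varepsilon>0$, we remove the dense-range hypothesis (Proposition 3). This part is a routine use of the superposition principle.

We do not determine where in $[2\kappa,3\kappa]$ strong solvability first fails.

### 1.3 Outline

Section 2 fixes notation and reviews earlier work. Section 3 states the results and sketches the arguments. Appendix A contains the complete proofs.

## 2 Background and Preliminaries

### 2.1 Mathematical Preliminaries

**Coordinates.** Let $H$ be a real separable Hilbert space and $C$ a positive-definite trace-class operator. We write $|\cdot|$ for the norm of the Cameron–Martin space $H_C=C^{1/2}H$, and use coordinates in an eigenbasis of $C$ normalised in $H_C$. Then $H_C=\ell^2$, a sample of $\mathrm N(0,C)$ has independent standard normal coordinates, and a $C$-Wiener process has independent standard Brownian coordinates. The projection $P_n$ keeps the first $n$ coordinates. For matrices, $|\cdot|$ is the Hilbert–Schmidt norm.

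**Superposition principle** (Trevisan, 2016, Theorem 2.5). Suppose a weakly continuous curve of probability measures $\rho_t$ on $\mathbb R^n$ solves $\partial_t\rho+\operatorname{div}(b\rho)=\varepsilon\Delta\rho$, with $\int_0^1\!\int|b|\,d\rho_t\,dt<\infty$. Then $dX=b\,dt+\sqrt{2\varepsilon}\,dW$ has a weak solution with marginals $\rho_t$.

**Gaussian shifts.** Let $G$ be a centred Gaussian element and let $g$ have norm $\|g\|$ in its Cameron–Martin space. The Cameron–Martin formula (Bogachev, 1998) implies that $G$ and $G+g$ are within $\|g\|$ in total variation, and that for symmetric Borel sets $\mathcal B$,
$$\mathbb P(G-g\in\mathcal B)\ge e^{-\|g\|^2/2}\,\mathbb P(G\in\mathcal B).\tag{2.1}$$

### 2.2 Related Works

**Generative SDEs.** The closest results are those of Yu (2025) and Yu et al. (2026). Pidstrigach et al. (2023) prove strong well-posedness for function-space diffusion models under bounded-support or Gaussian-density assumptions. Gentiloni Silveri et al. (2024) study the Brownian-bridge case $\varepsilon=\kappa$ in finite dimensions.

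**Irregular drifts.** Da Prato et al. (2013) and Anzeletti et al. (2025) treat bounded measurable and Hölder drifts in Hilbert spaces. Our drift is in neither class near $t=0$. Tsirelson (1975) gave a path-dependent drift with no strong solution, built from stages accumulating at time zero, and we borrow that outline. For recent negative results with singular drifts, see Hess-Childs and Rowan (2026) and Luo and Zhao (2026). In our example the drift cannot be designed freely, since the heat flow of a single measure determines it at all times.

**Techniques.** Energy estimates for the system solved by moments of a gradient come from Beck et al. (2019). Inequality (A.3) is the Bochner identity behind the Witten Laplacian of Helffer and Sjöstrand (1994). The smoothing of discrete Gaussians is as in Micciancio and Regev (2007).

## 3 Construction and Well-Posedness

### 3.1 Framework

**Hypothesis 1.** The functions $\alpha,\beta\in C^1[0,1]$ and $\gamma\in C[0,1]$ are non-negative, with $\alpha(0)=\beta(1)=1$ and $\alpha(1)=\beta(0)=\gamma(1)=0$. Moreover $\gamma^2(t)=t\psi(t)$ for a positive $\psi\in C^1[0,1)$, and $\int_0^1(|\dot\gamma|+1/\gamma)\,dt<\infty$. We set $\kappa=\psi(0)/2$.

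We assume this throughout. It holds for the usual choice $\gamma=\sqrt{2\kappa t(1-t)}$.

Let $\xi=(\xi_0,\xi_1)$ have any law on $H\times H$ with a first moment, and let $z\sim\mathrm N(0,C)$ be independent of it. Put $I_t=\alpha\xi_0+\beta\xi_1$ and $x_t=I_t+\gamma z$, and let $\mu_t$ be the law of $x_t$. For $\varepsilon>0$, the marginal bridge SDE is
$$dX_t=f(t,X_t)\,dt+\sqrt{2\varepsilon}\,dW_t,\qquad f(t,x)=\mathbb E\Big[\dot I_t+\Big(\dot\gamma-\frac\varepsilon\gamma\Big)z\,\Big|\,x_t=x\Big],\tag{3.1}$$
where $W$ is a $C$-Wiener process. To isolate the singularity, set
$$q=\varepsilon-\kappa,\qquad\lambda=\frac{\gamma\dot\gamma-\kappa}{\gamma^2},\qquad v_t=\dot I_t-\lambda I_t,\qquad S(t,x)=-\frac{\mathbb E[z\mid x_t=x]}{\gamma}.$$
Then $\lambda$ is bounded on $(0,T]$ for each $T<1$, and
$$f(t,x)=\lambda x+\mathbb E[v_t\mid x_t=x]+qS(t,x).\tag{3.2}$$

**Definition 2.** A *bridge* is a weak solution $(X,W)$ of (3.1) on $[0,1]$ with $X_t\sim\mu_t$ for every $t$. It is *strong* if $X$ is adapted to the augmented filtration of $(X_0,W)$.

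This notion does not depend on the version of $f$. Some restriction on solutions is necessary for uniqueness. Indeed, if $\xi=0$ and $\varepsilon<\kappa$, then $f(t,x)=(\lambda-q/\gamma^2)x$. One can then add $\exp\big(\int_{1/2}^t(\lambda-q/\gamma^2)\big)h$ to any solution, for any $h\in H$, without changing its initial value.

**Proposition 3.** *A bridge exists for every $\varepsilon>0$. In particular, if (3.1) started from $\mu_0$ is unique in law on $[0,\bar t]$, its solution has law $\mu_t$ at every $t\le\bar t$.*

*Proof (sketch).* We apply the superposition principle to each finite-dimensional projection and pass to the limit. See Section A.1. ∎

### 3.2 Existence and Uniqueness of Strong Solutions

**Theorem 4.** *Suppose that $0<\varepsilon<2\kappa$, that $\xi_0,\xi_1\in H_C$ almost surely, and that $\mathbb E|\xi_0|^6+\mathbb E|\xi_1|^6<\infty$. Then a strong bridge exists, every bridge is strong, and any two bridges with the same $X_0$ and $W$ coincide.*

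*Proof (sketch).* We measure the sensitivity of $X_T$ to $X_t$ by a matrix $N_t$ of second moments of gradients. The Hessian $DS$ has no useful pointwise upper bound, but as a quadratic form it is dominated by the Dirichlet form of $\mu_t$. It acts on both sides of $N_t$, so diffusion absorbs it when $2q<\varepsilon$, that is, when $\varepsilon<2\kappa$.

This gives a dimension-free bound on the sensitivity that is integrable at $t=0$. Solutions started at time $t$ therefore converge, as $t\downarrow0$, to a function of the source and the noise. See Section A.2. ∎

The conditional bridge of Yu (2025) conditions the drift on $\xi_0=x_0$ as well. After subtracting $\alpha(t)x_0$, it is the marginal bridge from $0$ to the conditional law of $\xi_1$. This gives the following.

**Corollary 5.** *Let $0<\varepsilon<2\kappa$, and suppose $\mathbb E[|\xi_1|^6\mid\xi_0]<\infty$ almost surely. Then the conclusions of Theorem 4 hold for the conditional bridge from $\mu_0$-almost every $x_0\in H$.*

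This covers both data settings of Yu (2025), without independence of coordinates.

### 3.3 Failure of Strong Solvability

**Theorem 6.** *Suppose that $H$ is infinite-dimensional and $\varepsilon>3\kappa$. There is a source $\mu_0$, supported on a compact subset of $H_C$, such that for $\xi_1=0$ no bridge is strong.*

*Proof (sketch).* In one dimension, nearby solutions separate rapidly when they linger between two atoms of the source. This event is rare, and an exact martingale shows that it dominates moments of order above $(\varepsilon+\kappa)/(\varepsilon-\kappa)$. For $\varepsilon>3\kappa$ it dominates the second moment, so many independent coordinates together amplify the Euclidean distance with high probability.

We stack such amplifiers at scales tending to zero, with rotations that spread the output of each over the coordinates of the next. A difference introduced at an arbitrarily small time then survives until a fixed time. See Section A.3. ∎

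## Appendix A: Mathematical Proofs

The letters $K$ and $c$ denote positive constants that may change from line to line. Whenever $W$ appears together with $\xi$, $z$ or a copy $z'$ of $z$, these are independent.

### A.1 Proof of Proposition 3

Let $f^n=\mathbb E[P_nf(t,x_t)\mid P_nx_t=\cdot\,]$, which is the drift of the coupling $P_n\xi$. Gaussian integration by parts shows that the laws of $P_nx_t$ solve the Fokker–Planck equation with drift $f^n$. Hypothesis 1 gives $\int_0^1\mathbb E\|f(t,x_t)\|_H\,dt<\infty$. The superposition principle therefore provides weak solutions $(X^n,W^n)$ in $\mathbb R^n$ with these marginals.

For fixed $i$, the components $f^n_i$ are conditional expectations of one integrable function, so they are uniformly integrable for $\mu_t(dx)\,dt$. Each coordinate of $X^n$ is thus tight in $C[0,1]$. Along a subsequence, all coordinates converge jointly in law to some $(X,W)$. We have $X_t\sim\mu_t$, and $W$ is a Wiener process for the joint filtration.

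Let $g$ be bounded and continuous, depending on $t$ and finitely many coordinates. For large $n$, Jensen's inequality gives
$$\mathbb E\sup_t\Big|X^n_{t,i}-X^n_{0,i}-\int_0^tg(s,X^n_s)\,ds-\sqrt{2\varepsilon}\,W^n_{t,i}\Big|\le\|f_i-g\|_{L^1(\mu_tdt)}.$$
This bound passes to the limit. Letting $g\to f_i$ in $L^1$ proves (3.1) in each coordinate. Since the drift is integrable in $H$, the equation holds in $H$. ∎

### A.2 Proof of Theorem 4

The first lemma is also used for Theorem 6.

**Lemma 7.** *Let $(X,W)$ be a bridge and $F$ a bounded Borel function. Let $U_t(x,W)$ be uniformly bounded Borel functions that use only the increments of $W$ after time $t$. As $t\downarrow0$, $U_t(X_t,W)\to F(X_0,W)$ in $L^1$ if and only if $U_t(x_t,W)\to F(\xi_0,W)$ in $L^1$.*

*Proof.* Approximate $F$ in $L^1$ by a bounded $\Psi(x,W)$ that is continuous in $x$ and uses only increments after some $t_1>0$. For $t<t_1$, the function $U_t-\Psi$ has the same law at $(X_t,W)$ as at $(x_t,W)$. Now use $X_t\to X_0$ and $x_t\to\xi_0$. ∎

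Fix $T<1$, and let $\varphi$ be either $1$ or $\tanh$ of one coordinate. In Lemmas 8–10, **$\xi$ takes finitely many values in $\mathbb R^n\times\mathbb R^n$**, and we work in $\mathbb R^n$. Constants depend only on $\alpha,\beta,\gamma,\varepsilon,T$ and an upper bound for $\mathbb E|\xi|^6$.

Let $\rho$ be the density of $x_t$, so that $S=\nabla\log\rho$, and let $\|\cdot\|$ be the $L^2(\rho)$ norm at time $t$. For a function $G$ of $\xi$, write $\widehat G(t,x)=\mathbb E[G\mid x_t=x]$. Differentiation gives $D\widehat G=\gamma^{-2}\operatorname{Cov}(G,I_t\mid x)$. Hence
$$\Theta:=DS+\gamma^{-2}\mathrm{Id}=\gamma^{-2}D\widehat I=\gamma^{-4}\operatorname{Cov}(I_t\mid x)\succeq0,$$
and for scalar $G$,
$$(\nabla\widehat G\cdot h)^2\le\widehat{G^2}\,\langle\Theta h,h\rangle.\tag{A.1}$$

Away from $t=0$, all spatial derivatives of $f$ and $\widehat G$ are bounded, and $\rho$ has Gaussian tails. This justifies the differentiations and integrations by parts below. It also implies that the solution started from $\rho_t$ has marginals $\rho_s$.

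**Lemma 8.** *For every vector-valued $G$, $\int_0^T\|D\widehat G\|^2dt\le K(\mathbb E|G|^3)^{2/3}$.*

*Proof.* The density $\rho^\xi$ of $\mathrm N(I_t,\gamma^2\mathrm{Id})$ solves
$$\partial_t\rho^\xi+\operatorname{div}\big((\lambda x+v_t)\rho^\xi\big)=\kappa\Delta\rho^\xi.\tag{A.2}$$
Average this against $1$ and against $G$ to obtain equations for $\rho$ and $\rho\widehat G$. With $\Gamma=\operatorname{Cov}(G,v_t\mid x)$, they give
$$\frac d{dt}\|\widehat G\|^2=-2\kappa\|D\widehat G\|^2+2\int\rho\,\Gamma:D\widehat G\le-\kappa\|D\widehat G\|^2+\kappa^{-1}\|\Gamma\|^2.$$
By Hölder's inequality, $\|\Gamma\|\le2(\mathbb E|G|^3)^{1/3}(\mathbb E|v_t|^6)^{1/6}$. Integrate in time, using $|v_t|\le K|\xi|$ and $\|\widehat G\|^2\le\mathbb E|G|^2$. ∎

Since $\varepsilon<2\kappa$, we can fix $\theta>0$ such that
$$q+2\theta\le\varepsilon/2,\qquad 8\theta/\gamma^2\le1/(2t)\ \text{ on }(0,T],\qquad q+\theta\le0\ \text{ if }q<0.$$
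Put $w=L(1+|\xi|^2)$, where $L\ge1$ is chosen, independently of the law of $\xi$, so that $|\lambda|+|v_t|^2/(4\theta)\le w/2$. Let $k=\widehat w$. With $X^{t,x}$ the solution started from $x$ at time $t$, define
$$U_t(x)=\varphi(X_T^{t,x})\exp\Big(-\int_t^Tk(s,X^{t,x}_s)\,ds\Big).$$
The discount factor compensates for large values of the data.

**Lemma 9.** *With $\delta=\min(\varepsilon/\kappa,1/4)$, we have $\mathbb E|\nabla U_t(x_t)|^2\le Kt^{\delta-1}$.*

*Proof.* **Step 1: The moment equation.** Let $N=\mathbb E[\nabla U\otimes\nabla U]$ and $m=\mathbb E[U\nabla U]$, with expectations over $W$. We must bound $\int\rho\operatorname{tr}N$. Since $|U|\le1$, we have $|m|^2\le|N|\le\operatorname{tr}N$.

Set $\mathcal L=f\cdot\nabla+\varepsilon\Delta$. The flow property and Itô's formula give
$$(\partial_t+\mathcal L)N+Df^{\mathsf T}N+N\,Df=2kN+\nabla k\otimes m+m\otimes\nabla k,\qquad N_T=\nabla\varphi\otimes\nabla\varphi.$$
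For a smooth vector field $h$ that is bounded with its derivatives, integration by parts gives
$$0\le\int\rho\,(\operatorname{div}h+S\cdot h)^2=\int\rho\,\big(\operatorname{tr}(Dh\,Dh)-\langle DS\,h,h\rangle\big).$$
Therefore
$$\int\rho\,\langle\Theta h,h\rangle\le\|Dh\|^2+\gamma^{-2}\|h\|^2.\tag{A.3}$$
By (3.2), $Df=(\lambda-q\gamma^{-2})\mathrm{Id}+D\widehat v+q\Theta$. Applying (A.1) to $G=v_t\cdot h$ yields
$$\langle Df\,h,h\rangle\le(q+\theta)\langle\Theta h,h\rangle+(k/2-q\gamma^{-2})|h|^2.\tag{A.4}$$
Finally, $\partial_t\rho=\mathcal L^*\rho$ gives
$$-\frac d{dt}\int\rho\operatorname{tr}N=2\int\rho\,\big(\operatorname{tr}(Df\,N)-k\operatorname{tr}N-\nabla k\cdot m\big).\tag{A.5}$$
By Lemma 8, both $\|D\widehat\xi\|^2$ and $\|\nabla k\|^2$ have time integral at most $K$.

**Step 2: The case $q<0$.** By (A.4) and $k\ge1$, the right side of (A.5) is at most $2|q|\gamma^{-2}\int\rho\operatorname{tr}N+\|\nabla k\|^2$. Since $2|q|\gamma^{-2}=(1-\varepsilon/\kappa)/t+O(1)$, Grönwall's inequality gives the bound $Kt^{\varepsilon/\kappa-1}$.

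**Step 3: The case $q\ge0$.** Let $N_j$ be the columns of $N$, and put $Q=\sum_j\langle\Theta N_j,N_j\rangle$. The moment equation gives
$$-\frac d{dt}\|N\|^2=-2\varepsilon\|\nabla N\|^2+4\int\rho\,\Big(\sum_j\langle Df\,N_j,N_j\rangle-k|N|^2-\langle N\nabla k,m\rangle\Big).$$
Using (A.1) and $(\widehat{w^2})^2\le k\,\widehat{w^3}$,
$$|\langle N\nabla k,m\rangle|\le\big(\widehat{w^2}\,Q\,|N|\big)^{1/2}\le\theta Q+\tfrac12k|N|^2+K\widehat{w^3}.$$
Insert this and (A.4). The terms in $k|N|^2$ cancel. Applying (A.3) to each column, we obtain
$$-\frac d{dt}\|N\|^2\le(4q+8\theta-2\varepsilon)\|\nabla N\|^2+\frac{8\theta}{\gamma^2}\|N\|^2+K\le\frac{\|N\|^2}{2t}+K.$$
Thus $\|N\|\le Kt^{-1/4}$.

Return to (A.5). The scalar part $\lambda-q\gamma^{-2}$ of $Df$ is at most $k$, and $|D\widehat v+q\Theta|\le Kt^{-1}|D\widehat\xi|$. The right side of (A.5) is therefore at most
$$Kt^{-1}\|D\widehat\xi\|\,\|N\|+2\|\nabla k\|\,\|N\|^{1/2}\le Kt^{-5/4}\big(\|D\widehat\xi\|+\|\nabla k\|\big).$$
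Integrating over $[t,T]$ and using Cauchy–Schwarz gives $\int\rho\operatorname{tr}N\le Kt^{-3/4}$. ∎

**Lemma 10.** *Let $x'_r=I_r+\gamma(r)z'$. For $0<r\le t\le T$,*
$$\mathbb E|U_t(x_t)-U_r(x'_r)|\le Kt^{\delta/2}.\tag{A.6}$$

*Proof.* For $s\le t$, let $g(s,x)$ be the conditional expectation of $U_s(x)$ given the increments of $W$ after $t$. Then $|g|\le1$, $g(t,\cdot)=U_t$ and $(\partial_s+\mathcal L)g=kg$. Lemma 9 and Jensen's inequality give $\mathbb E|\nabla g(s,x_s)|^2\le Ks^{\delta-1}$.

Along the solution $X$ started from $x'_r$, Itô's formula gives
$$U_r(x'_r)-g(r,x'_r)=\sqrt{2\varepsilon}\int_r^te^{-\int_r^sk}\,\nabla g(s,X_s)\cdot dW_s,$$
which has second moment at most $Kt^\delta$.

Let $\bar g_s$ be the average of $g(s,x_s)$ over $z$. The Gaussian Poincaré inequality gives $\mathbb E|g(s,x_s)-\bar g_s|^2\le K\gamma^2(s)s^{\delta-1}\le Ks^\delta$, and the same holds with $x'_s$. It remains to compare $\bar g_t$ with $\bar g_r$.

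Freeze the increments after $t$. Then $G=\operatorname{sign}(\bar g_t-\bar g_r)$ is a function of $\xi$. By (A.2), (3.2) and integration by parts,
$$\begin{aligned}\frac d{ds}\mathbb E[G\,g(s,x_s)]&=\mathbb E\big[G\big(kg+(v_s-\widehat v)\cdot\nabla g-q(\Delta g+S\cdot\nabla g)\big)\big]\\&=\mathbb E\big[G\big(kg+(v_s-\widehat v)\cdot\nabla g\big)\big]+q\,\mathbb E[\nabla\widehat G\cdot\nabla g].\end{aligned}$$
Integrate over $[r,t]$, apply Cauchy–Schwarz and Lemma 8, and average over the frozen increments. This gives $\mathbb E|\bar g_t-\bar g_r|\le Kt+Kt^{\delta/2}$. ∎

*Proof of Theorem 4.* Now let $\xi$ be general, and let $(X,W)$ be any bridge. Define $w$ and $k$ by the same formulas, and put
$$\Xi_t=\varphi(X_T)\exp\Big(-\int_t^Tk(s,X_s)\,ds\Big).$$

**Step 1: Positive starting times.** Fix $t>0$. Let $\rho^n,f^n,k^n$ belong to the coupling $P_n\xi$. Martingale convergence in $H_C$ gives $P_nf-f^n\to0$ in $L^2(\mu_sds;H_C)$ on $[t,T]$. Similarly, $k^n\to k$ in $L^1(\mu_sds)$.

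Choose finitely valued $\xi^{n,j}\to P_n\xi$ almost surely, with $|\xi^{n,j}|\le|\xi|$. By dominated convergence, $\rho^{n,j},f^{n,j},k^{n,j}$ converge locally uniformly to $\rho^n,f^n,k^n$ as $j\to\infty$. Hence, with probability tending to one, along the whole path $(s,P_nX_s)_{s\in[t,T]}$,
$$\rho^n\le2\rho^{n,j},\qquad|f^n-f^{n,j}|+|k^n-k^{n,j}|\le1/n.\tag{A.7}$$

Subtracting $\sqrt{2\varepsilon}\,W$ turns both equations into ordinary differential equations. The chain rule (the Alekseev–Gröbner formula) then gives, path by path,
$$\Xi_t-U^{n,j}_t(P_nX_t)=\int_t^Te^{-\int_t^sk}\Big[\nabla U_s^{n,j}\cdot(P_nf-f^{n,j})+(k^{n,j}-k)U_s^{n,j}\Big](X_s)\,ds.$$
The random function $U^{n,j}_s$ is independent of $X_s$, and $P_nX_s$ has density $\rho^n$. By Lemma 9,
$$\mathbb E\big[|\nabla U^{n,j}_s|^2\,\mathbf 1_{\{\rho^n\le2\rho^{n,j}\}}(P_nX_s)\big]\le2Ks^{\delta-1}.$$
Use Cauchy–Schwarz on the event (A.7), and boundedness on its complement. We obtain
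$$\lim_n\limsup_j\mathbb E|\Xi_t-U^{n,j}_t(P_nX_t)|=0.$$

The joint law of $X_t$ and the later increments of $W$ is the same for all bridges. So there is one Borel function $U_t$, with $|U_t|\le1$, such that $\Xi_t=U_t(X_t,W)$ for every bridge.

For fixed $n$, the law of $(x_t,x'_r)$ built from $\xi^{n,j}$ converges in total variation to that of $(P_nx_t,P_nx'_r)$. Thus (A.6) also holds for the limiting functions $U_t$.

**Step 2: The limit $t\downarrow0$.** In (A.6), replace $x'_r$ by $y_r=\alpha(r)\xi_0+\gamma(r)z'$. By the total variation bound for Gaussian shifts, this changes the left side by at most $K\beta(r)/\gamma(r)\le K\sqrt r$.

Consequently $U_t(x_t,W)$ and $U_t(y_t,W)$ converge in $L^1$ to a common limit. The first expression shows that the limit does not depend on $z'$. The second shows that it is a function of $(\xi_0,z',W)$. It therefore equals $F(\xi_0,W)$ for some $F$ that uses $W$ only up to time $T$. Lemma 7 gives $\Xi_0=F(X_0,W)$ for every bridge.

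**Step 3: Conclusion.** The integral $\int_0^Tk(s,X_s)\,ds$ has finite mean, so we may divide by the identity obtained for $\varphi=1$. Each coordinate of $X_T$ is then a function of $(X_0,W|_{[0,T]})$, and the function is the same for all bridges.

This holds for every $T<1$, and for $T=1$ by continuity. Thus all bridges are strong and pathwise unique. Proposition 3 supplies one. ∎

### A.3 Proof of Theorem 6

Take $\xi_1=0$. Near $t=0$, $s=\gamma^2/\alpha^2$ is a $C^1$ change of time, and $Y=X/\alpha$ turns (3.1) into
$$dY_s=a\,S(s,Y_s)\,ds+\sqrt{1+2a}\,dB_s,\qquad1+2a=\frac{2\varepsilon}{\alpha^2\dot s}.\tag{A.8}$$
Here $B$ is a $C$-Wiener process, and we now write $S(s,y)=-s^{-1/2}\,\mathbb E[z\mid\xi_0+\sqrt s\,z=y]$. For a bridge, $Y_s$ has the law of $\xi_0+\sqrt s\,z$.

Since $a(s)\to(\varepsilon/\kappa-1)/2>1$, we have $1<a_-\le a(s)\le a_+$ for small $s$. Constants in the estimates below depend only on $a_\pm$, and $n$ is large.

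**The one-dimensional model.** Let $V=n^4$, and let $\sigma$ be an integer random variable with $\mathbb P(\sigma=j)\propto e^{-j^2/2V}$. Let $\rho_\tau$ be the density of $\sigma+\mathrm N(0,\tau)$, and put $A=(\log\rho_\tau)''$.

Given the value $y$, the posterior weights of $\sigma$ are proportional to $e^{-(j-\hat y)^2/2u}$, where $\hat y=yV/(V+\tau)$ and $u=\tau V/(V+\tau)$. The posterior mean increases with $\hat y$ and equals $\hat y$ at integers, so it lies within $1$ of $\hat y$. The posterior variance is at most $K(1+\tau)$, and the third central moment is bounded for $\tau\le1$. Hence
$$|(\log\rho_\tau)'|\le\frac1\tau+\frac{|y|}V,\qquad-\frac1\tau\le A\le\frac K{\tau^2}+\frac K\tau,\qquad|A'|\le\frac K{\tau^3}\ \ (\tau\le1).\tag{A.9}$$

Suppose $\tau\le n^{-1/2}$ and $|y-j|\le0.4$ for an integer $|j|\le V$. Then $|\hat y-j|\le0.45$, so
$$\big|(\log\rho_\tau)'(y)+(y-j)/\tau\big|+|A+1/\tau|\le Ke^{-c/\tau}.\tag{A.10}$$

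Write $\phi_u$ for the density of $\mathrm N(0,u)$. Poisson summation gives $\sum_j\phi_u(x-j)=\sum_je^{-2\pi^2j^2u}\cos(2\pi jx)$. Completing the square, we deduce
$$\mathbb Ee^{x\sigma}\le e^{Vx^2/2},\qquad|\rho_\tau/\phi_{V+\tau}-1|\le e^{-u}\ \ (u\ge1/2).\tag{A.11}$$

For $\tau_0\in[n^{-6},3n^{-6}]$ and any continuous $a(\tau)\in[a_-,a_+]$, consider
$$dy=a\,(\log\rho_\tau)'(y)\,d\tau+\sqrt{1+2a}\,dB,\qquad\tau_0\le\tau\le2V.\tag{A.12}$$

**Lemma 11.** *Let $y$ start from a point of $[-1/3,1/3]$. Put $\tau_1=n^{-1/2}$, $d=n^{-6}2^{-n/2}$ and $J=\exp\int_{\tau_1}^1aA(\tau,y_\tau)\,d\tau$. Then*
$$J\le e^{K\sqrt n},\qquad\mathbb EJ^2\ge e^{c\sqrt n}.$$
*Any solution $y'$ with the same noise and $|y'_{\tau_0}-y_{\tau_0}|\ge d$ satisfies $|y'_\tau-y_\tau|\ge n^{-K}dJ$ on $[1,2V]$.*

*Proof.* **Step 1: Deterministic bounds.** The upper bound on $J$ follows from (A.9). Since $A\ge-1/\tau$, the gap between two solutions shrinks by at most a polynomial factor in $n$ on any subinterval. At $\tau_1$ it is therefore at least $d'=n^{-K}d$.

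Solutions are ordered, so it suffices to treat a gap of exactly $d'$. Until time $1$ this gap stays below $d'e^{K\sqrt n}$, which is exponentially small. The bound on $A'$ then shows that at time $1$ it is at least $d'J/2$. This proves the last assertion.

**Step 2: A rare excursion.** Let $y^\circ$ solve (A.12) with drift $-ay^\circ/\tau$, the same start and the same noise. Then $y^\circ=y_{\tau_0}E+G$, where $E(\tau)=\exp(-\int_{\tau_0}^\tau a(r)\,dr/r)$ and $G$ is centred Gaussian.

Let $\chi'=(1+a)\chi/\tau$ with $\chi(\tau_1)=1/4$. The path $g=\chi-\chi(\tau_0)E$ starts at $0$ and solves $g'+ag/\tau=(1+2a)\chi/\tau$. Its squared Cameron–Martin norm for $G$ on $[\tau_0,\tau_1]$ is
$$\int_{\tau_0}^{\tau_1}(1+2a)\frac{\chi^2}{\tau^2}\,d\tau=\Big[\frac{\chi^2}\tau\Big]_{\tau_0}^{\tau_1}\le\frac1{16\tau_1}.$$

Fix $0<\eta\le1/20$. Since $\sup_{[\tau_0,\tau_1]}|G|\to0$ in probability, (2.1) shows that $\sup|G-g|\le\eta$ with probability at least $\frac12e^{-1/(32\tau_1)}$.

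Because $E\chi\le\tau_0/\tau_1$, at each time one of $E,\chi$ is $o(1)$. On this event, therefore, $|y^\circ|\le1/3+\eta+o(1)$. By (A.10), $y-y^\circ=o(1)$ uniformly, and so $|y_{\tau_1}-1/4|\le2\eta$.

**Step 3: An exact martingale.** The heat equation $\partial_\tau\rho=\rho''/2$ gives
$$\Big(\partial_\tau+a(\log\rho)'\partial_y+\frac{1+2a}2\partial_y^2\Big)\frac1\rho=-\frac{(1+a)A}\rho.$$
So $\rho_\tau(y_\tau)^{-1}\exp\int_{\tau_1}^\tau(1+a)A$ is a local martingale. It is a true martingale, because the corresponding Girsanov change of drift has linear growth by (A.9).

Put $p=1+1/a_-<2$. Since $A\ge-1/\tau$, we have $(1+a)A\le paA+K/\tau$. Conditionally on $y_{\tau_1}=x$ with $|x-1/4|\le2\eta$,
$$\frac1{\rho_{\tau_1}(x)}\le n^K\,\mathbb E\Big[\frac{J^p}{\rho_1(y_1)}\Big]\le n^{K}(\mathbb EJ^2)^{p/2}.$$
The last step is Hölder's inequality, and it needs polynomial bounds on the moments of $1/\rho_1(y_1)$. These hold because $\rho_1\ge\phi_{V+1}/3$ by (A.11), while (A.9) gives $|y_1|\le K\log n+K\sup_{\tau\le1}|\int_{\tau_1}^\tau\sqrt{1+2a}\,dB|$.

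Finally, $\rho_{\tau_1}(x)\le\tau_1^{-1/2}e^{-(1/4-2\eta)^2/2\tau_1}$. Together with Step 2, this gives
$$\mathbb EJ^2\ge n^{-K}\exp\Big(\frac1{2\tau_1}\Big[\frac2p\Big(\frac14-2\eta\Big)^2-\frac1{16}\Big]\Big).$$
Since $p<2$, the bracket is positive for small $\eta$. ∎

*Proof of Theorem 6.* **Step 1: The source.** Fix a large $n_0$. For $n\ge n_0$, put
$$\Pi_n=P_{2^n},\qquad H_n=\Pi_nH,\qquad\ell_n=(n!)^{-5},\qquad s_n=n^4\ell_n^2.$$
Let $O_n$ be independent Haar orthogonal maps of $(H_n,|\cdot|)$. Independently, let $\sigma_n$ have $2^n$ independent coordinates distributed as $\sigma$ with $V=n^4$. Set $\zeta_n=\ell_nO_n\sigma_n$.

Write $\|y\|_j$ for the largest absolute coordinate of $\Pi_jy$ in the frame $O_j$, and let
$$\mathcal G=\bigcap_{i\ge n_0}\mathcal G_i,\qquad\mathcal G_i=\{\|\zeta_i\|_j\le i^4\ell_i\text{ for }n_0\le j\le i\}.$$
Given $O=(O_n)$, the events $\mathcal G_i$ are independent, and (A.11) gives $\mathbb P(\mathcal G_i^c\mid O)\le2^{i+2}e^{-i^4/2}$.

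Our source is the law of $\xi_0=\sum_n\zeta_n$ given $O$ and $\mathcal G$, for a value of $O$ chosen in Step 6. Its support is compact in $H_C$, since $|\zeta_i|\le2^{i/2}i^4\ell_i$ on $\mathcal G$.

Define $o_{n_0-1}=0$. Obtain $o_j(y)$ from $o_{j-1}(y)$ by adding a nearest point of $\ell_jO_j\mathbb Z^{2^j}$ to $\Pi_jy-o_{j-1}(y)$, with a fixed rule for ties. On $\mathcal G$ we have $\|\sum_{i>j}\zeta_i\|_j\le\ell_j/8$. Hence, if $\|y-\xi_0\|_j\le\ell_j/8$ for all $j\le n$, then
$$o_n(y)=\sum_{j\le n}\zeta_j,\qquad\|y-o_n(y)\|_n\le\ell_n/4.\tag{A.13}$$

**Step 2: A consequence of strong solvability.** The functions $\mathbb E[P_n\xi_0\mid P_nx_t=P_n\cdot\,]$ are Lipschitz in $H_C$, uniformly in $n$ on compact subintervals of $(0,1)$. This follows from the covariance formula and boundedness of $\xi_0$. They converge in $L^2(\mu_tdt;H_C)$ to $\mathbb E[\xi_0\mid x_t=\cdot\,]$.

By Grönwall's inequality, after any positive time a bridge is the limit of the solutions of the corresponding Lipschitz equations. It is thus a fixed function of its value at that time and the later noise.

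For $M>n_0$, apply this function at time $s_M$ to $\xi_0+\sqrt{s_M}\,z$ and $\xi_0+\sqrt{s_M}\,z'$, with the same noise. We get solutions $Y,Y'$ of (A.8) with the correct marginals. If some bridge is strong, Lemma 7 applied to $\tanh$ of each coordinate gives
$$\Pi_{n_0}(Y_{s_{n_0}}-Y'_{s_{n_0}})\to0\quad\text{in probability as }M\to\infty.\tag{A.14}$$
We shall contradict this.

**Step 3: One level acts at a time.** Call $[s_{n+1},s_n]$ *stage $n$*, and put $\bar s_n=\sum_{i>n}s_i$. Let $S_n(s,\cdot)$ be the score on $H_n$ of $\zeta_n+\mathrm N(0,(s+\bar s_n)\mathrm{Id})$, given $O$ but without conditioning on $\mathcal G$. We claim that for every $O$, every $s$ in stage $n$, and $x=\xi_0+\sqrt s\,z$ with $\xi_0$ drawn from our source,
$$\mathbb E\big|\Pi_nS(s,x)-S_n(s,\Pi_nx-o_{n-1}(x))\big|\le e^{-cn^4}.\tag{A.15}$$

Write $z=(z_1+z_2)/\sqrt2$ with independent copies $z_1,z_2$, and put $o=\sum_{j<n}\zeta_j$. We modify $x$ in two ways.

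1. Remove the conditioning from $\zeta_i$ for $i\ge n$. This costs at most $\sum_{i\ge n}2^{i+2}e^{-i^4/2}$ in total variation.
2. For $i>n$, replace $\zeta_i$ by an independent $\mathrm N(0,s_i\mathrm{Id})$ vector in $H_i$. Since $s\ge s_i$, the term $\sqrt{s/2}\,z_2$ lets us apply (A.11) with $u\ge i^4/3$. Each replacement costs at most $2^ie^{-i^4/3}$. Infinitely many replacements are allowed, because the tails of both series tend to zero in $H_C$.

Call the result $\tilde x$. By (A.13), $o_{n-1}(x)=o$ except with probability $e^{-cn^6}$. We can therefore couple $(o_{n-1}(x),z_1,x)$ with $(o,z_1,\tilde x)$ so that they agree except with probability $e^{-cn^4}$.

For $Z=-\sqrt{2/s}\,\Pi_nz_1$, we have
$$\mathbb E[Z\mid x]=\Pi_nS(s,x),\qquad\mathbb E[Z\mid\tilde x,o]=S_n(s,\Pi_n\tilde x-o).$$
The second identity holds because $\Pi_n\tilde x$ is independent of the remaining coordinates.

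Test $Z-S_n$ against any vector field of $x$ bounded by $1$. In the modified model the expectation is zero. In both models, $Z$ and $S_n$ have $L^2$ norm at most $e^{Kn\log n}$, by (A.9) and $|\Pi_nx-o_{n-1}(x)|\le|\Pi_nx|$. Cauchy–Schwarz on the event of disagreement proves (A.15).

**Step 4: Comparison with a product dynamics.** Set $R^M_{s_M}=\Pi_M(\sum_{i\ge M}\zeta_i+\sqrt{s_M}\,z)$. On stage $n$, for $n=M-1,\dots,n_0$, solve
$$dR^n=aS_n(s,R^n)\,ds+\sqrt{1+2a}\,\Pi_ndB,\qquad R^n_{s_{n+1}}=\zeta_n+\Pi_nR^{n+1}_{s_{n+1}}.$$
Define $R'^n$ in the same way from $z'$. These processes are defined whether or not $\mathcal G$ occurs. In the frame $O_n$, with length unit $\ell_n$ and time $\tau=(s+\bar s_n)/\ell_n^2$, their coordinates solve (A.12) with independent noises.

Fix $O$ and condition on $\mathcal G$. For a unit vector $e\in H_j$, Jensen's inequality shows that $e\cdot S(s,Y_s)$ has sub-Gaussian norm at most $K/\sqrt s$. Integrating (A.8), we get
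$$\mathbb P\Big(\sup_{s_M\le s\le r}|e\cdot(Y_s-\xi_0)|>b\Big)\le2e^{-cb^2/r}.$$
Combine this with (A.15) and Markov's inequality. Except on an event whose probability tends to zero with $n_0$, uniformly in $M$ and $O$, the following hold for all $n_0\le n<M$:

- $\|Y_s-\xi_0\|_n\le\ell_n/8$ for $s_M\le s\le\ell_n^2/n^2$;
- the error in (A.15), evaluated at $Y_s$, has integral at most $e^{-n^{7/2}}$ over stage $n$.

By (A.13), $o_{n-1}(Y_s)=\sum_{j<n}\zeta_j$ throughout stage $n$. Let $\Delta_n$ be the supremum over that stage of $|\Pi_nY-\sum_{j<n}\zeta_j-R^n|$, and set $\Delta_M=0$.

Suppose $s\le\ell_n^2/n^2$ and the difference is still below $\ell_n/12$. Then each coordinate of the two processes lies within $1/3$ of the same integer, of size at most $n^4$. By (A.10), $A\le0$ between them. On the rest of the stage, the upper bound for $A$ in (A.9) has integral at most $Kn^2$. Hence
$$\Delta_n\le e^{Kn^2}\big(\Delta_{n+1}+e^{-n^{7/2}}\big),\qquad\text{so}\qquad\Delta_n\le\sum_{i\ge n}e^{Ki^3-i^{7/2}}\le e^{-n^3}.$$
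This is below $\ell_n/12$, so a first-exit argument justifies the estimate throughout.

The same argument applies to $Y'$ and $R'$. For large $n_0$, and for every $O$ and $M$, there is thus an event $\mathcal C\subset\mathcal G$ with $\mathbb P(\mathcal C\mid O)\ge7/8$ on which both comparisons hold. By (A.13), $\mathcal C$ also implies
$$\mathcal A_n=\{\|R^{n+1}_{s_{n+1}}\|_n\le\ell_n/3\}\qquad\text{for all }n_0\le n<M.$$

**Step 5: The separation survives.** Now average over $O$, and do not condition on $\mathcal G$. Let $\mathcal E_n=\{|R^n_{s_n}-R'^n_{s_n}|\ge\ell_n\}$. Clearly $\mathbb P(\mathcal E_M)\to1$. We claim that
$$\mathbb P\big((\mathcal E_{n+1}\cap\mathcal A_n)\setminus\mathcal E_n\big)\le2^{-n/2}.\tag{A.16}$$

Let $h=R^{n+1}_{s_{n+1}}-R'^{n+1}_{s_{n+1}}$. It is independent of $(O_n,\sigma_n)$. Its law is invariant under orthogonal maps of $H_{n+1}$: such a map, extended by the identity, can be applied simultaneously to $z$, $z'$, $B$ and all $O_i$ with $i>n$.

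Let $\mathcal I$ consist of the indices $i\le2^n$ for which $\sigma_{n,i}=0$ and the $i$-th coordinate of $\Pi_nh$ in the frame $O_n$ has size at least $2^{-n/2}|h|/2$. Represent $h/|h|$ by a normalised Gaussian vector, and note that $\mathbb P(\sigma=0)\ge cn^{-2}$. Chebyshev's inequality gives $|\mathcal I|\ge c2^nn^{-2}$, except with probability $Kn^22^{-n}$.

On $\mathcal E_{n+1}\cap\mathcal A_n$, Lemma 11 applies to each coordinate in $\mathcal I$. Given $O_n$, $\sigma_n$ and the starting points, the resulting variables $J_i$ are independent. By Chebyshev's inequality again,
$$\sum_{i\in\mathcal I}J_i^2\ge\tfrac12|\mathcal I|e^{c\sqrt n},$$
except with probability $e^{K\sqrt n}/|\mathcal I|$. When both bounds hold,
$$\ell_n^{-2}|R^n_{s_n}-R'^n_{s_n}|^2\ge n^{-K}2^{-n}|\mathcal I|e^{c\sqrt n}\ge1.$$
This proves (A.16).

**Step 6: Choice of the rotations.** Summing (A.16) and using Step 4, we get $\liminf_M\mathbb P(\mathcal E_{n_0})\ge3/4$ for large $n_0$. By the reverse Fatou lemma, some value of $O$ satisfies $\limsup_M\mathbb P(\mathcal E_{n_0}\mid O)\ge3/4$. Fix it.

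For infinitely many $M$, the event $\mathcal E_{n_0}\cap\mathcal C$ has probability at least $1/2$. As $\mathcal C\subset\mathcal G$, this remains true after conditioning on $\mathcal G$. On that event,
$$|\Pi_{n_0}(Y_{s_{n_0}}-Y'_{s_{n_0}})|\ge\ell_{n_0}-2e^{-n_0^3}\ge\ell_{n_0}/2.$$
Thus (A.14) fails for this source, and no bridge is strong. ∎
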